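# On the Learnability of Higher-Order Neurons under Product Distributions: A Rule of Signs Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order neurons with $k$ monomials in $n$ nonnegative variables are shown to have average sensitivity $O(k^{3/2}\sqrt n)$ and noise sensitivity $O(k^{3/2}\sqrt\delta)$ under every product distribution, whatever their degree and weights. The same bounds hold for Gaussian radial basis function (RBF) networks with $k$ units. The orders $\sqrt n$ and $\sqrt\delta$ are optimal. It follows that, for fixed $k$ and fixed accuracy, such neurons are agnostically learnable in polynomial time under every product distribution. If the inputs are positive, a second algorithm, which is not claimed to be efficient, does so with $O(n\log^2 n)$ examples. The results are obtained by combining the Budan-Fourier rule of signs with a Vapnik-Chervonenkis (VC) dimension bound in which the input variables play the role of the points.

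## 1 Introduction

A higher-order neuron computes a weighted sum of monomials and compares it with a threshold. When the number of monomials is prescribed and the degree is left free, a small neuron can be highly nonlinear. This raises the question of whether the number of monomials alone determines how well the neuron can be learned.

For one variable, Karpinski and Werther (1993) settled the sample complexity by means of Descartes' rule of signs. Much less is known for $n$ variables. Schmitt (2005) showed that the VC dimension of the neuron with $k$ monomials is at least $nk+1$, and the upper bound of Karpinski and Macintyre (1997) is $O(n^2k^4)$. Schmitt's proof views monomials as exponentials and thereby relates them to Gaussian RBF units. He suggested that this viewpoint might lead to learning algorithms.

We obtain such algorithms for independent inputs. They rest on a structural theorem. Let the inputs be independent and nonnegative, with otherwise arbitrary distributions, and redraw each of them with probability $\delta$. Then the classification given by a neuron with $k$ monomials changes with probability
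$$O(k^{3/2}\sqrt\delta).$$
This bound depends neither on the number of variables nor on the degree, the weights, or a margin. It also holds for Gaussian RBF networks with $k$ units, arbitrary centers, and arbitrary widths.

Two learning results follow. In both, the product distribution is unknown, the labels are arbitrary, and the learner must come within $\varepsilon$ of the error of the best neuron. First, this is possible in time $(nk/\varepsilon)^{O(k^3\varepsilon^{-2}\log(1/\varepsilon))}$. Second, if the inputs are positive and running time is disregarded, $O(nk^9\varepsilon^{-8}\log^2(nk/\varepsilon))$ examples suffice. For fixed $k\ge2$ and small fixed $\varepsilon$, this number is optimal up to logarithmic factors, whereas the Karpinski-Macintyre bound is quadratic in $n$.

Earlier sensitivity bounds concern halfspaces and polynomials of low degree. Peres (2004) proved the bound $O(\sqrt\delta)$ for halfspaces on the Boolean cube. Klivans et al. (2004) used it to learn functions of a few halfspaces, and Blais et al. (2010) extended it to arbitrary product distributions. Intersections of halfspaces were treated by Kane (2014a). For polynomial threshold functions of degree $d$, work on the Gotsman-Linial conjecture (see Diakonikolas et al., 2014; Kane, 2014b) has recently led to the average sensitivity bound $8d\sqrt n$ (OpenAI, 2026). These results do not cover higher-order neurons, since three monomials can already compute a function that requires degree $\Omega(n)$ on the cube (see Section 6). Sparse polynomials on domains such as $\{1,2\}^n$ have been studied with regard to exact representation by Basu et al. (2008), who used Descartes' rule, and by Hansen and Podolskii (2015). We know of no earlier degree-independent sensitivity bound for them.

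Our proof proceeds as follows. For each coordinate direction, the rule of signs provides a counter with values in $\{0,\dots,k\}$. It never increases in that direction, and it drops whenever the neuron changes its sign. All these counters are determined by the values of the $k+1$ terms of the neuron. Hence they range over a family of small VC dimension, and such a family is only weakly correlated with a random input. This limits the total drop. The passage from the cube to product distributions uses the random blocks of Peres, and the efficient learner is the regression algorithm of Kalai et al. (2008).

Section 2 contains the definitions and Section 3 three auxiliary lemmas. The sensitivity bound is proved in Section 4 and the learning results in Section 5. In Section 6 we discuss sharpness and extend the bound to other networks.

## 2 Definitions

A *higher-order neuron with $k$ monomials in $n$ variables* computes
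$$a_0+\sum_{i=1}^k a_i\,x_1^{b_{i,1}}\cdots x_n^{b_{i,n}},$$
where the weights $a_i$ are real and the exponents are nonnegative integers. We consider it on $[0,\infty)^n$. With real exponents and inputs from $(0,\infty)^n$, it is called a *product unit network*. A *Gaussian RBF network with $k$ units* computes
$$a_0+\sum_{i=1}^k a_i\exp\bigl(-\|x-c_i\|^2/\sigma_i^2\bigr)$$
on $\mathbb R^n$. It has *uniform width* if all $\sigma_i$ are equal.

Let $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ otherwise. We identify a network with the sign of its output. All three models are instances of the following notion, in which $k\geq 1$.

**Definition.** *A $k$-term classifier is a function*
$$f(x)=\operatorname{sgn}\Bigl(a_0+\sum_{i=1}^k a_i\prod_{l=1}^n g_{i,l}(x_l)\Bigr)$$
*with real weights $a_i$ and nonnegative measurable factors $g_{i,l}$.*

Let $x$ be drawn from a product distribution $\mu=\mu_1\times\dots\times\mu_n$. We write $x^{(l)}$ for the result of redrawing coordinate $l$, and $x^\delta$ for the result of redrawing every coordinate independently with probability $\delta$. The *average sensitivity* and the *noise sensitivity* of a $\pm1$-valued function $f$ are
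$$\operatorname{AS}(f)=\sum_{l=1}^n\Pr[f(x)\ne f(x^{(l)})],\qquad \operatorname{NS}_\delta(f)=\Pr[f(x)\ne f(x^\delta)].$$
On the uniform Boolean cube, $\operatorname{AS}$ is half the quantity obtained by flipping coordinates.

We use the orthogonal decomposition $f=\sum_S f_S$, where $f_S$ depends only on the coordinates in $S$ (O'Donnell, 2014, Chapter 8). The function $T_\delta f(x)=\mathbb E[f(x^\delta)\mid x]$ equals $\sum_S(1-\delta)^{|S|}f_S(x)$. Since $|T_\delta f|\le1$, we have
$$2\operatorname{NS}_\delta(f)=\mathbb E|f-T_\delta f|=1-\sum_S(1-\delta)^{|S|}\,\mathbb E f_S^2. \tag{1}$$
In particular, $\operatorname{NS}_\delta(f)$ is nondecreasing in $\delta$.

An algorithm *learns a class agnostically to within $\varepsilon$ under product distributions* if it meets the following requirement. It receives independent examples from any distribution on inputs and $\pm1$ labels whose input marginal is a product distribution. With probability at least $2/3$, it returns a classifier whose error exceeds the infimum of the errors in the class by at most $\varepsilon$. The returned classifier need not belong to the class. We assume $0<\varepsilon\le1/2$ throughout, and constants hidden in $O(\cdot)$ are absolute unless parameters are said to be fixed.

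The *VC dimension* of a set $A\subseteq\{0,1\}^M$ is the largest number of coordinates on which $A$ realizes all patterns. For $s\in\{-1,1\}^M$, we denote by $s^{j,-}$ and $s^{j,+}$ the vectors obtained by setting $s_j$ to $-1$ and to $1$.

## 3 Auxiliary Constructions

We begin with the classical Budan-Fourier rule for exponential sums, and include a proof of the form we need.

**Lemma 1.** *Let $b_0,\dots,b_k$ be distinct reals and let $v_0,\dots,v_k$ be reals with $v_k\ne0$. Define*
$$p_0(t)=\sum_{i=0}^k v_ie^{b_it},\qquad p_{r+1}=p_r'-b_rp_r\quad(0\le r<k).$$
*At points where no $p_r$ vanishes, let $V(t)$ be the number of sign changes in $p_0(t),\dots,p_k(t)$. If $t<t'$ are two such points, then $V(t)\ge V(t')$. The inequality is strict if $p_0(t)p_0(t')<0$.*

*Proof.* We have
$$p_r(t)=\sum_{i=r}^k v_ie^{b_it}\prod_{h<r}(b_i-b_h).$$
Thus no $p_r$ is identically zero, each has finitely many zeros in $[t,t']$, and $p_k$ has none.

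Suppose that $p_r(t_0)=0$. The function $e^{-b_rt}p_r(t)$ vanishes at $t_0$ and has derivative $e^{-b_rt}p_{r+1}(t)$. Hence $p_rp_{r+1}$ is negative just to the left of $t_0$ and positive just to the right.

Now consider a maximal run $p_r,\dots,p_m$ of functions that vanish at $t_0$. When we pass $t_0$, each of the pairs $(p_r,p_{r+1}),\dots,(p_m,p_{m+1})$ loses a sign change. The pair $(p_{r-1},p_r)$, if present, gains at most one. Pairs that meet no such run are unaffected. So $V$ does not increase.

Finally, as $p_k$ has constant sign, the parity of $V$ changes whenever the sign of $p_0$ does. ∎

The next lemma bounds the total drop of such counters on the cube. We use the chaining inequality of Dudley (1978); see Boucheron et al. (2005, Section 3). It states that if $A\subseteq\{0,1\}^M$ has VC dimension at most $D$, where $D\ge1$, and $s$ is uniform on $\{-1,1\}^M$, then
$$\mathbb E\max_{\chi\in A}\sum_{j=1}^M s_j\chi_j=O(\sqrt{DM}). \tag{2}$$

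**Lemma 2.** *For $j=1,\dots,M$, let $V_j=\chi_{j,1}+\dots+\chi_{j,\kappa}$, where $\chi_{j,r}:\{-1,1\}^M\to\{0,1\}$. Suppose that each of the sets*
$$A_r=\{(\chi_{1,r}(s),\dots,\chi_{M,r}(s)):s\in\{-1,1\}^M\}$$
*has VC dimension at most $D$, where $D\ge1$. Then, for uniform $s$,*
$$\sum_{j=1}^M\mathbb E\bigl[V_j(s^{j,-})-V_j(s^{j,+})\bigr]=O(\kappa\sqrt{DM}).$$

*Proof.* The $j$-th summand equals $-2\,\mathbb E[s_jV_j(s)]$. The sum is therefore
$$2\sum_{r=1}^\kappa\mathbb E\sum_j(-s_j)\chi_{j,r}(s)\le2\sum_{r=1}^\kappa\mathbb E\max_{\chi\in A_r}\sum_j(-s_j)\chi_j.$$
Since $-s$ is uniform, the claim follows from (2). ∎

Our learning algorithms divide the range of each input into intervals, called *cells*. A cell may be a single point. For a cell $I$, let $I^-$ and $I^+$ be the sets of points to its left and to its right. A partition into cells is *$(\alpha,\tau)$-fine* for a distribution $\nu$ if every cell $I$ that is not a single point satisfies
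$$\nu(I)\le\alpha\min\{\nu(I^-),\nu(I^+)\}+\tau. \tag{3}$$

**Lemma 3.** *Let $0<\alpha\le1$ and $0<\tau\le1/2$. From $O(\tau^{-1}\log(n/\tau))$ points drawn from $\mu$, one can compute for each coordinate a partition into $O(\alpha^{-1}\log(1/\tau))$ cells so that, with probability at least $0.9$, the $l$-th partition is $(\alpha,\tau)$-fine for $\mu_l$ for all $l$. The computation takes time polynomial in $n,1/\alpha,1/\tau$ and accesses the points only through comparisons of their coordinates.*

*Proof.* First let $\nu$ be known. Take as levels the number $1/2$, the numbers $\tau(1+\alpha)^j<1/2$ with integer $j\ge0$, and their reflections under $t\mapsto1-t$. For each level $t$, choose a $t$-quantile of $\nu$. The cells are these points and the intervals that remain.

If $I$ is one of the remaining intervals, no level lies strictly between $\nu(I^-)$ and $\nu(I^-)+\nu(I)$, since its quantile would lie in $I$. The spacing of the levels now gives (3).

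For unknown $\mu_l$, apply this construction to the empirical distribution $\hat\mu_l$ with parameters $\alpha'=\alpha/4$ and $\tau'=\tau/5$. By the relative deviation inequalities for VC classes (Boucheron et al., 2005, Theorem 5.1), the stated sample size ensures that, with probability at least $0.9$,
$$\mu_l(I)\le2\hat\mu_l(I)+\tau'\quad\text{and}\quad\hat\mu_l(I)\le2\mu_l(I)+\tau'$$
hold for all $l$ and all intervals $I$. The partitions are then $(4\alpha',5\tau')$-fine for the $\mu_l$. ∎

## 4 Sensitivity Bound for Higher-Order Neurons

We first treat exponential sums on the cube. The theorem allows moves along only part of an edge, which will be needed in Section 5. By $e_j$ we denote the $j$-th unit vector.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $P(s)=\sum_{i=0}^k a_i\exp\langle b_i,s\rangle$, where $a_i\in\mathbb R$ and $b_i\in\mathbb R^M$, and let $u\in[0,1]$. For $s$ uniform on $\{-1,1\}^M$,*
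$$\sum_{j=1}^M\Pr\bigl[\operatorname{sgn}P(s)\ne\operatorname{sgn}P(s-2us_je_j)\bigr]\le C_0k^{3/2}\sqrt M.$$

*Proof.* Let $\Sigma$ be the finite set consisting of the vertices $s$ and the points $s-2us_je_j$. For $0\le r\le k$, put
$$P_{j,r}(s)=\sum_{i=0}^k a_i\exp\langle b_i,s\rangle\prod_{h<r}(b_{i,j}-b_{h,j}). \tag{4}$$

We make three small perturbations that leave $\operatorname{sgn}P$ unchanged on $\Sigma$. By increasing all $a_i$ slightly, we ensure that $P$ has no zero in $\Sigma$. Next, we make $b_{0,j},\dots,b_{k,j}$ distinct for every $j$. Each value of $P_{j,r}$ is then a nonzero linear form in $a_0,\dots,a_k$. A generic small change of these weights ensures that $a_k\ne0$ and that no $P_{j,r}$ vanishes on $\Sigma$.

For $1\le r\le k$, let $\chi_{j,r}$ be the indicator function of $P_{j,r-1}P_{j,r}<0$, and let $V_j=\sum_r\chi_{j,r}$. On every line parallel to $e_j$, the functions $P_{j,0},\dots,P_{j,k}$ form a sequence as in Lemma 1, and $V_j$ is its counter. The points $s$ and $s-2us_je_j$ lie on the segment from $s^{j,-}$ to $s^{j,+}$. Lemma 1 therefore yields
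$$\mathbf 1\bigl[\operatorname{sgn}P(s)\ne\operatorname{sgn}P(s-2us_je_j)\bigr]\le V_j(s^{j,-})-V_j(s^{j,+}). \tag{5}$$

It remains to bound the VC dimension of the sets $A_r$ in Lemma 2. By (4), each $P_{j,r}(s)$ is a fixed linear form in the vector
$$v(s)=\bigl(a_i\exp\langle b_i,s\rangle\bigr)_{i=0}^k\in\mathbb R^{k+1}.$$
Fix $r$ and any $D=5(k+1)$ indices $j$. The values $\chi_{j,r}(s)$ for these indices are determined by the open region containing $v(s)$ in an arrangement of at most $2D$ hyperplanes in $\mathbb R^{k+1}$. The number of regions is at most
$$\sum_{i=0}^{k+1}\binom{2D}{i}\le\Bigl(\frac{2eD}{k+1}\Bigr)^{k+1}=(10e)^{k+1}<2^D.$$
So $A_r$ has VC dimension less than $5(k+1)\le10k$. Taking expectations in (5), summing over $j$, and applying Lemma 2 with $\kappa=k$ proves the theorem. ∎

The following transfer to independent inputs is the block argument of Peres (2004), in the form used by Blais et al. (2010). From now on we write
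$$F(z)=\operatorname{sgn}\Bigl(a_0+\sum_{i=1}^k a_ie^{z_i}\Bigr),\qquad z\in\mathbb R^k. \tag{6}$$

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_n$ be independent random vectors in $\mathbb R^k$, and let $\zeta_1',\dots,\zeta_n'$ be independent copies. Let $M$ be a positive integer, and let $S$ contain each index independently with probability $1/M$. For fixed $z_0\in\mathbb R^k$, put*
$$z=z_0+\sum_{l=1}^n\zeta_l,\qquad\xi=\sum_{l\in S}(\zeta_l'-\zeta_l).$$
*Then, for every $u\in[0,1]$,*
$$\Pr[F(z)\ne F(z+u\xi)]\le C_0k^{3/2}/\sqrt M.$$

*Proof.* Draw two independent copies $\zeta_l^{(-1)},\zeta_l^{(1)}$ of each vector, and a uniformly random map $\pi:\{1,\dots,n\}\to\{1,\dots,M\}$. For $s\in\{-1,1\}^M$, set
$$z(s)=z_0+\sum_l\zeta_l^{(s_{\pi(l)})}.$$
This extends to an affine function on $\mathbb R^M$. Hence $F(z(s))$ is the sign of an exponential sum with $k+1$ terms, and Theorem 4 applies to it.

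Choose $s$ and $j$ uniformly. The copies selected by $s$, the remaining copies, and the set $\pi^{-1}(j)$ have the same joint distribution as $\zeta$, $\zeta'$, and $S$. Thus the pair $\bigl(z(s),z(s-2us_je_j)\bigr)$ is distributed as $(z,z+u\xi)$. Dividing the bound of Theorem 4 by $M$ and averaging gives the claim. ∎

We can now prove the main result.

**Theorem 6.** *Every $k$-term classifier $f$ in $n$ variables satisfies, under every product distribution and for $0<\delta\le1$,*
$$\operatorname{AS}(f)\le C_0k^{3/2}\sqrt n,\qquad\operatorname{NS}_\delta(f)\le C_0k^{3/2}\sqrt{2\delta}.$$
*In particular, these bounds hold for higher-order neurons with $k$ monomials on nonnegative inputs, for product unit networks with $k$ units on positive inputs, and for Gaussian RBF networks with $k$ units.*

*Proof.* Replace $a_0$ by $a_0+\eta$ and each factor $g_{i,l}$ by $g_{i,l}+\eta^2$. At a fixed input, this changes the output by $\eta+o(\eta)$. So the resulting classifiers converge pointwise to $f$ as $\eta\downarrow0$. By dominated convergence, we may assume that all factors are positive.

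Then $f(x)=F(\sum_l\zeta_l)$, where the vectors $\zeta_l=(\ln g_{i,l}(x_l))_{i=1}^k$ are independent. Let $M=\lfloor1/\delta\rfloor$, so that $\delta\le1/M\le2\delta$. Lemma 5 with $u=1$ gives
$$\operatorname{NS}_\delta(f)\le\operatorname{NS}_{1/M}(f)\le C_0k^{3/2}\sqrt{2\delta}.$$

For the average sensitivity, use the construction in the proof of Lemma 5 with $M=n$ and with $\pi$ the identity. Flipping $s_l$ then amounts to redrawing coordinate $l$, and Theorem 4 with $u=1$ gives the bound. ∎

## 5 Learning under Product Distributions

Suppose that the range of each input has been divided into at most $q$ cells. Let $\mathcal H$ be the class of $k$-term classifiers whose factors are constant on cells. Given $x$ drawn from $\mu$, obtain $x'$ by redrawing *every* coordinate from its conditional distribution within its cell, and put
$$\rho(f)=\Pr[f(x)\ne f(x')].$$

**Lemma 7.** *For every $k$-term classifier $f$, there is some $h\in\mathcal H$ with $\Pr[f(x)\ne h(x)]\le\rho(f)$.*

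*Proof.* Draw one representative of each cell from its conditional distribution, independently for all cells. For cells of probability zero, take any point. Let $R(x)$ be the vector of representatives of the cells of $x$. Then $f\circ R\in\mathcal H$, and $(x,R(x))$ is distributed as $(x,x')$. Some choice of representatives does at least as well as the average. ∎

We use the following result of Kalai et al. (2008), in the $L_1$ form employed by Feldman et al. (2020), from whom we also take the use of $T_\delta$ below. Suppose that every member of a class on $\{0,1\}^N$ is within $L_1$ distance $\eta$ of a polynomial of degree $d$, under the input distribution. Then $L_1$ polynomial regression returns, with probability at least $0.9$ and in time polynomial in $N^d$ and $1/\eta$, a classifier whose error exceeds the best error in the class by $O(\eta)$.

**Theorem 8.** *Each of the following classes can be learned agnostically to within $\varepsilon$ under product distributions in time*
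$$(nk/\varepsilon)^{O(k^3\varepsilon^{-2}\log(1/\varepsilon))},$$
*where a comparison of two input values counts as one step:*

1. *higher-order neurons with $k$ monomials on $[0,\infty)^n$;*
2. *product unit networks with $k$ units on $(0,\infty)^n$;*
3. *Gaussian RBF networks of uniform width with $k$ units on $\mathbb R^n$.*

*Proof.* Let $f$ belong to one of the classes, and fix all inputs but one. We claim that there are at most $2k$ points such that $f$ is constant on every interval containing none of them.

In the first two cases, Descartes' rule shows that the output is identically zero or has at most $k$ positive zeros. We take these zeros and the point $0$.

In the third case, the output is a positive multiple of
$$Ae^{t^2/\sigma^2}+\sum_{i=1}^k v_ie^{b_it},$$
where $t$ is the free input. If $A=0$, Descartes' rule applies again. Otherwise, the $k$ operators $d/dt-b_i$ transform this function into $e^{t^2/\sigma^2}$ times a polynomial of degree $k$. By Rolle's theorem, each operator reduces the number of zeros by at most one. So there are at most $2k$ zeros, and the claim holds.

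The algorithm computes the partitions of Lemma 3 with $\alpha=\tau=\varepsilon/(nk)$. Assume that they are fine. Pass from $x$ to $x'$ one coordinate at a time, noting that every intermediate point has distribution $\mu$. A step can change $f$ only if the coordinate lies in a cell that is not a single point and contains one of the $2k$ points. By (3),
$$\rho(f)\le2nk(\alpha+\tau)=4\varepsilon.$$
In view of Lemma 7, it suffices to compete with $\mathcal H$.

Encode an input by the $N\le nq$ indicator variables of the cells. Let $h\in\mathcal H$, $\delta=\varepsilon^2/k^3$, and $d=\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$. Theorem 6 and (1) give $\mathbb E|h-T_\delta h|=O(\varepsilon)$. The function
$$\sum_{|S|\le d}(1-\delta)^{|S|}h_S$$
is within $L_2$ distance $(1-\delta)^d\le\varepsilon$ of $T_\delta h$, and it is a polynomial of degree at most $d$ in the indicator variables. Hence $L_1$ regression achieves excess error $O(\varepsilon)$ in the stated time. Dividing $\varepsilon$ by a suitable constant completes the proof. ∎

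This proof uses more than $n$ cells per input, so the class $\mathcal H$ has more than $n^2$ parameters. We show next that logarithmically many cells suffice when $k$ and $\varepsilon$ are fixed. The idea is that Lemma 5 permits adding a little continuous noise to the logarithms of the monomials, and that this noise absorbs the combined effect of most movements within cells.

**Lemma 9.** *Let $\mu$ be a product distribution on $(0,\infty)^n$, and let the partitions be $(\alpha,\tau)$-fine with*
$$\alpha=\varepsilon^6/k^8,\qquad\tau=\varepsilon^2/(nk^2).$$
*Then $\rho(f)=O(\varepsilon)$ for every product unit network $f$ with $k$ units.*

*Proof.* We work with the variables $y_l=\ln x_l$ and keep the notation $f$ and $\mu_l$. The partitions remain fine. With $F$ as in (6), we have $f(y)=F(z(y))$, where
$$z(y)=\sum_ly_l\beta_l,\qquad\beta_l=(b_{1,l},\dots,b_{k,l}).$$

Put $J=\lceil k/\varepsilon\rceil$ and $M=J+\lceil k^5/\varepsilon^4\rceil$. Assign the coordinates independently and uniformly to blocks $S_1,\dots,S_M$. Let $\bar y$ be an independent copy of $y$, and define
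$$\xi_j=\sum_{l\in S_j}(\bar y_l-y_l)\beta_l.$$
Let $\omega$ consist of the blocks $S_1,\dots,S_J$ and the values $y_l,\bar y_l$ for the coordinates in them. Let $L$ be the set of all other coordinates. Given $\omega$, the variables $y_l,\bar y_l$ with $l\in L$ are independent and have their original distributions.

*Step 1: Adding continuous noise.* Let $u$ be uniform on $[0,1]^J$ and independent of all other variables. We claim that
$$\Pr\Bigl[f(y)\ne F\Bigl(z(y)+\sum_{j\le J}u_j\xi_j\Bigr)\Bigr]\le\frac{JC_0k^{3/2}}{\sqrt{M-J}}=O(\varepsilon). \tag{7}$$
Add the terms $u_j\xi_j$ one at a time. For the $j$-th addition, condition on $u$, on the earlier blocks, and on the values in them. Each remaining coordinate then lies in $S_j$ independently with probability $1/(M-j+1)$. Lemma 5 applies, with the contribution of the earlier blocks as $z_0$. Summing over $j$ proves (7).

*Step 2: A scale for each coordinate.* Call a subfamily of a finite family of vectors a *best basis* if it is a basis of their span and, among these bases, spans a parallelepiped of largest volume. Choose a best basis $(\xi_j)_{j\in B}$ of $\xi_1,\dots,\xi_J$. For $v=\sum_{j\in B}\theta_j(v)\xi_j$, put
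$$\|v\|_\omega=\max_{j\in B}|\theta_j(v)|,$$
with an empty maximum equal to $0$. For $v$ outside the span, put $\|v\|_\omega=\infty$.

At most $k$ indices belong to every best basis of $\xi_1,\dots,\xi_{J+1}$. These vectors are exchangeable, so $J+1$ is such an index with probability at most $k/(J+1)\le\varepsilon$. If it is not, then $B$ also gives a best basis of the enlarged family. Replacing $\xi_j$ by $\xi_{J+1}$ multiplies the volume by $|\theta_j(\xi_{J+1})|$, so in that case $\|\xi_{J+1}\|_\omega\le1$.

Call $\omega$ *good* if $\Pr[\|\xi_{J+1}\|_\omega\le1\mid\omega]\ge0.9$. By Markov's inequality, $\omega$ is good with probability at least $1-10\varepsilon$. For the rest of this step and in Step 3, we condition on $\omega$. For $l\in L$, define
$$\gamma_l=\|\beta_l\|_\omega,\qquad\lambda_l=\mathbb E\min\{1,\gamma_l^2(\bar y_l-y_l)^2\},$$
where $\infty\cdot0=0$. We claim that, for good $\omega$,
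$$\sum_{l\in L}\lambda_l\le8(k+1)M. \tag{8}$$

To prove this, let $\theta$ be a linear functional on $\mathbb R^k$ with $|\theta(v)|\le1$ whenever $\|v\|_\omega\le1$. Then $\theta(\xi_{J+1})$ is the sum of the independent symmetric variables
$$X_l=\mathbf 1[l\in S_{J+1}]\,(\bar y_l-y_l)\,\theta(\beta_l),\qquad l\in L.$$
Their characteristic functions $\varphi_l$ take values in $[0,1]$, because $\bar y_l$ and $y_l$ are independent copies. For $0\le t\le1$, goodness gives
$$\prod_l\varphi_l(t)=\mathbb E\cos\bigl(t\,\theta(\xi_{J+1})\bigr)\ge0.9\cos1-0.1>1/3.$$
Hence $\sum_l(1-\varphi_l(t))\le\ln3$. We integrate over $t\in[0,1]$ and use $1-(\sin X)/X\ge\min\{1,X^2\}/7$. This yields $\sum_l\mathbb E\min\{1,X_l^2\}\le8$. As each $l\in L$ lies in $S_{J+1}$ with probability at least $1/M$, we obtain
$$\sum_{l\in L}\mathbb E\min\{1,\theta(\beta_l)^2(\bar y_l-y_l)^2\}\le8M.$$

Applying this to linear extensions of the at most $k$ functionals $\theta_j$ bounds the terms of (8) with $\gamma_l<\infty$ by $8kM$ in total. For the other terms, choose a functional that vanishes on the span but on no $\beta_l$ outside it. Apply the inequality to its multiples and let the multiplier tend to infinity. These terms then total at most $8M$, which proves (8).

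*Step 3: Inner and outer cells.* For $l\in L$, let $m_l$ be a median of $y_l$, and let $\psi_l(t)$ be the value $\gamma_l(t-m_l)$ clipped to $[-1,1]$. This function is nondecreasing. Given $y_l$, we have $|\bar y_l-y_l|\ge|y_l-m_l|$ with probability at least $1/2$. Therefore
$$\mathbb E\,\psi_l(y_l)^2\le2\lambda_l.$$

Call a cell *inner* if it is a single point or if $\gamma_l|t-m_l|\le1$ for all its points $t$. Otherwise call it *outer*. If $I$ is outer, then $|\psi_l|=1$ on all of $I^-$ or on all of $I^+$. So (3) gives
$$\mu_l(I)\le2\alpha\lambda_l+\tau\qquad\text{for every outer cell }I. \tag{9}$$

For any cell $I$, let $c_I$ and $d_I$ be the infimum and supremum of $\psi_l$ on $I$. Then $(d_I-c_I)^2\le4\int_{c_I}^{d_I}|t|\,dt$. If $c_I<t<d_I$, then $\psi_l>t$ on $I^+$ and $\psi_l<t$ on $I^-$. For such $t$, inequality (3) implies
$$\mu_l(I)\le\alpha\Pr\bigl[|\psi_l(y_l)|>|t|\bigr]+\tau.$$
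The intervals $(c_I,d_I)$ are disjoint, and hence
$$\sum_I\mu_l(I)(d_I-c_I)^2\le4\int_{-1}^1|t|\Bigl(\alpha\Pr\bigl[|\psi_l(y_l)|>|t|\bigr]+\tau\Bigr)dt\le8\alpha\lambda_l+4\tau. \tag{10}$$
By (8) and the choice of $\alpha$, $\tau$, and $M$, every good $\omega$ satisfies
$$\sum_{l\in L}(\alpha\lambda_l+\tau)=O(\varepsilon^2/k^2). \tag{11}$$

*Step 4: Redrawing within cells.* Let $y'$ result from $y$ by redrawing all coordinates within their cells. We pass from $y$ to $y'$ through two intermediate points. The point $y^\circ$ takes the new values in those coordinates of $L$ that lie in outer cells. The point $y^*$ takes them in all coordinates of $L$. Given $\omega$, both points have the same distribution as $y$.

First change $y$ into $y^\circ$ one coordinate at a time. Each such step preserves the distribution. With the other coordinates fixed, the output of the network is identically zero or has at most $k$ zeros. So step $l$ can change $f$ only if $y_l$ lies in one of at most $k$ outer cells. Using (9) and (11), and adding the probability that $\omega$ is not good, we get
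$$\Pr[f(y)\ne f(y^\circ)]=O(\varepsilon). \tag{12}$$

Next let $w=z(y^*)-z(y^\circ)$. If $\gamma_l=\infty$, all inner cells of coordinate $l$ are single points. Thus $w$ lies in the span of the chosen basis. Given $\omega$, each coefficient $\theta_j(w)$ is a sum of independent symmetric variables, one for each $l\in L$. The $l$-th variable is zero if $y_l$ lies in an outer cell, and has absolute value at most $d_I-c_I$ if $y_l$ lies in the inner cell $I$. For good $\omega$, (10) and (11) give $\mathbb E[\theta_j(w)^2\mid\omega]=O(\varepsilon^2/k^2)$, and so
$$\mathbb E\Bigl[\sum_{j\in B}|\theta_j(w)|\;\Big|\;\omega\Bigr]=O(\varepsilon). \tag{13}$$

Define $u_j^*=u_j-\theta_j(w)\bmod1$ for $j\in B$, and $u_j^*=u_j$ otherwise. Then $u^*$ is uniform and independent of $(\omega,y^*)$. Unless a reduction modulo $1$ actually takes place, we have
$$z(y^*)+\sum_{j\le J}u_j^*\xi_j=z(y^\circ)+\sum_{j\le J}u_j\xi_j.$$
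By (13) and the bound on the probability that $\omega$ is not good, this equation fails with probability $O(\varepsilon)$. The triples $(\omega,y^\circ,u)$ and $(\omega,y^*,u^*)$ are both distributed as $(\omega,y,u)$. Applying (7) to each of them yields
$$\Pr[f(y^\circ)\ne f(y^*)]=O(\varepsilon). \tag{14}$$

Finally, $y^*$ and $y'$ agree on $L$. Let $\hat y$ agree with them on $L$ and with $\bar y$ elsewhere. Each of the pairs $(y^*,\hat y)$ and $(y',\hat y)$ is distributed as $(y,y^\delta)$ with $\delta=J/M$. Theorem 6 gives
$$\Pr[f(y^*)\ne f(y')]\le2\operatorname{NS}_{J/M}(f)=O(\varepsilon).$$
Together with (12) and (14), this proves the lemma. ∎

**Theorem 10.** *On $(0,\infty)^n$, higher-order neurons with $k$ monomials and product unit networks with $k$ units can be learned agnostically to within $\varepsilon$ under product distributions from*
$$O\bigl(nk^9\varepsilon^{-8}\log^2(nk/\varepsilon)\bigr)$$
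*examples, with no bound on the running time being claimed.*

*Proof.* Apply Lemma 3 with the parameters of Lemma 9. This takes $O(nk^2\varepsilon^{-2}\log(nk/\varepsilon))$ examples and produces $q=O(k^8\varepsilon^{-6}\log(nk/\varepsilon))$ cells per input. If the partitions are fine, Lemmas 7 and 9 show that every network in the class is within $O(\varepsilon)$ of a member of $\mathcal H$.

The class $\mathcal H$ is described by $W\le nkq+k+1$ real parameters. For each input, the output is a polynomial of degree at most $n+1$ in them. Such a class has VC dimension at most $2W\log_2(12(n+1))$ (Anthony and Bartlett, 1999, Theorem 8.3).

For a class of VC dimension $D$, minimizing the empirical error on $O(D/\varepsilon^2)$ fresh examples achieves excess error $\varepsilon$ with probability at least $0.9$ (Anthony and Bartlett, 1999, Chapter 4). We apply this to $\mathcal H$ and divide $\varepsilon$ by a suitable constant. ∎

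For $k\ge2$ and small fixed $\varepsilon$, at least $\Omega(n)$ examples are necessary. Indeed, in the variables $\ln x_l$, differences of two monomials give a dense set of homogeneous halfspaces. For independent standard log-normal inputs, the lower bound of Long (1995) for such halfspaces applies.

## 6 Comparison with Other Bounds and Models

Theorem 6 cannot be obtained by replacing the neuron with a threshold function of low degree. Write the points of $\{1,2\}^n$ as $x_l=2^{s_l}$, with $s\in\{0,1\}^n$. Any halfspace of this cube can be described by an integer affine form that is at most $-2$ inside it and at least $2$ outside. For two such forms $\ell_1,\ell_2$, the sign of
$$1-2^{\ell_1(s)}-2^{\ell_2(s)}$$
computes the intersection of the halfspaces. Clearing negative exponents turns this into a neuron with three monomials. By a theorem of Sherstov (2013), some of these intersections require degree $\Omega(n)$ as polynomial threshold functions.

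The next result shows that the dependence on $n$ and $\delta$ in Theorem 6 is optimal, and that the dependence on $k$ is optimal up to a factor $O(\sqrt k)$.

**Proposition 11.** *For $1\le k\le\sqrt n$, there is a higher-order neuron $f$ with $k$ monomials that satisfies, under the uniform distribution on $\{1,2\}^n$,*
$$\operatorname{AS}(f)=\Omega(k\sqrt n),\qquad\operatorname{NS}_{1/n}(f)=\Omega(k/\sqrt n).$$

*Proof.* Let $h=\lfloor n/2\rfloor$. The polynomial
$$\prod_{j=1}^k\bigl(x_1\cdots x_n-2^{h+j-1/2}\bigr)$$
consists of $k$ monomials and a constant. Its sign depends on $x_l$ exactly when the number of other coordinates equal to $2$ is one of $h,\dots,h+k-1$. Each of these values has probability $\Omega(1/\sqrt n)$, which gives the first bound.

At noise rate $1/n$, coordinate $l$ is the only one redrawn with probability at least $1/(en)$. Hence $\operatorname{NS}_{1/n}(f)\ge\operatorname{AS}(f)/(en)$. ∎

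Theorem 6 also limits what neurons can approximate. On a two-valued domain with the uniform distribution, the correlation of $f$ with parity is at most $2\operatorname{AS}(f)/n$ in absolute value. Thus a constant advantage over guessing requires $\Omega(n^{1/3})$ monomials on nonnegative inputs, or as many Gaussian units. Nonnegativity is essential here and in Theorem 6, since on $\{-1,1\}^n$ a single monomial computes parity.

If an explicit constant is not required, the method applies to other networks as well. The following setting is the one in which Fox et al. (2023) studied anticoncentration. We use two facts about a family of sets definable in an o-minimal expansion of the real field. The number of connected components of its members is uniformly bounded (van den Dries, 1998), and its VC dimension is finite (Laskowski, 1992).

**Theorem 12.** *Let $(G_a)_a$ be a family of functions $\mathbb R^k\to\{-1,1\}$ that is definable in an o-minimal expansion of the real field. There is a constant $C$, depending only on the family, such that every function*
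$$f(x)=G_a\bigl(\zeta_1(x_1)+\dots+\zeta_n(x_n)\bigr)$$
*with measurable $\mathbb R^k$-valued $\zeta_l$ satisfies $\operatorname{AS}(f)\le C\sqrt n$ and $\operatorname{NS}_\delta(f)\le C\sqrt\delta$ under every product distribution.*

*Proof.* Let $V_a(z,w)$ be half the total variation of $t\mapsto G_a(z+tw)$ on $[0,\infty)$. By the first fact, this integer is bounded by some $\kappa$. The condition $V_a(z,w)\ge r$ says that there are $0\le t_0<\dots<t_r$ at which the values alternate, so it is definable. By the second fact, for $r=1,\dots,\kappa$ the sets $\{w:V_a(z,w)\ge r\}$, indexed by $(a,z)$, form a family of VC dimension at most some $D$.

Let $z(s)=z_0+\sum_js_jw_j$ be any affine map on $\{-1,1\}^M$, and put $V_j(s)=V_a(z(s),w_j)$. Additivity of the total variation gives
$$\mathbf 1\bigl[G_a(z(s^{j,-}))\ne G_a(z(s^{j,+}))\bigr]\le V_j(s^{j,-})-V_j(s^{j,+}).$$
Lemma 2, with $\chi_{j,r}=\mathbf 1[V_j\ge r]$, now yields the analogue of Theorem 4 for $u=1$, with the bound $O(\kappa\sqrt{DM})$. The transfer to product distributions is the same as in Lemma 5 and Theorem 6. ∎

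The real exponential field is o-minimal (Wilkie, 1996). So Theorem 12 covers every fixed feedforward architecture of threshold, rectified linear, logistic, and Gaussian units in which only $k$ units read the inputs, each through a weighted sum or a squared distance. The constant depends neither on $n$ nor on the weights.

## 7 Conclusion

For independent nonnegative inputs, the sensitivity of a higher-order neuron is controlled by its number of monomials, however large the exponents are. For a fixed number of monomials and fixed accuracy, this yields agnostic learning in polynomial time. On positive inputs it also yields a nearly linear bound on the number of examples. The exponential view of monomials, which Schmitt (2005) used to show what these neurons can compute, thus also serves to bound their capabilities.

We have not determined the exact dependence of the sensitivity on $k$, which lies between $k$ and $k^{3/2}$. The powers of $k$ and $1/\varepsilon$ in Theorem 10 have not been optimized. Our arguments also rely on the independence of the inputs and do not improve the distribution-free upper bound $O(n^2k^4)$ on the VC dimension. Whether that dimension is nearly linear in $nk$ remains open.

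## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge.

Basu, S., Bhatnagar, N., Gopalan, P., and Lipton, R. J. (2008). Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, 17:377–406.

Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Diakonikolas, I., Raghavendra, P., Servedio, R. A., and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM Journal on Computing*, 43:231–253.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929.

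Feldman, V., Kothari, P., and Vondrák, J. (2020). Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *Theoretical Computer Science*, 808:86–98.

Fox, J., Kwan, M., and Spink, H. (2023). Geometric and o-minimal Littlewood-Offord problems. *Annals of Probability*, 51:101–126.

Hansen, K. A. and Podolskii, V. V. (2015). Polynomial threshold functions and Boolean threshold circuits. *Information and Computation*, 240:56–73.

Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37:1777–1805.

Kane, D. M. (2014a). The average sensitivity of an intersection of half spaces. *Research in the Mathematical Sciences*, 1:13.

Kane, D. M. (2014b). The correct exponent for the Gotsman-Linial conjecture. *Computational Complexity*, 23:151–175.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

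Karpinski, M. and Werther, T. (1993). VC dimension and uniform learnability of sparse polynomials and rational functions. *SIAM Journal on Computing*, 22:1276–1285.

Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2004). Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68:808–840.

Laskowski, M. C. (1992). Vapnik-Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45:377–384.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6:1556–1559.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press, Cambridge.

OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.

Peres, Y. (2004). Noise stability of weighted majority. Preprint, arXiv:math/0412377.

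Schmitt, M. (2005). On the capabilities of higher-order neurons: A radial basis function approach. *Neural Computation*, 17:715–729.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33:73–96.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.
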